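# Least-Distance Solutions via Coin Betting: The Limit of Coin EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin EM trains a latent variable model by letting the parameter and each particle play a separate coin betting game. We ask which solution these games select, and how the last iterate approaches it. We show that separate wealths act as a penalty on the total distance travelled, with weight exactly $1/(2\sqrt t)$. For any smooth model, kernel and number of particles, this rules out convergence faster than $t^{-1/2}$, and determines the leading error at nondegenerate limits. For smooth convex analytic objectives, we prove that the last iterate converges to a minimizer of least total distance. In particular, coordinatewise coin betting on least squares solves basis pursuit. In the population limit of the unkernelized algorithm, we show that a regular limit map, if reached at a suitable rate, is optimal for Monge's cost $|z-z'|$.

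## 1 INTRODUCTION

A latent variable model specifies a joint density $\pi_\theta(z)=p_\theta(z,x)$ for latent variables $z\in\mathbb R^{d_z}$ and fixed data $x$. Fitting it involves finding a maximizer $\theta_*$ of the marginal likelihood $p_\theta(x)$, together with the posterior $\mu_*=p_{\theta_*}(\cdot|x)$. Both are obtained by minimizing the free energy
$$\mathcal F(\theta,\mu)=\int\log\frac{\mu}{\pi_\theta}\,\mathrm d\mu$$
(Neal and Hinton, 1998), which can be done with particles (Kuntz et al., 2023).

Sharrock, Dodd and Nemeth (2024), henceforth SDN, proposed two such algorithms. SVGD EM discretizes a kernelized gradient flow. Coin EM avoids its learning rate by assigning a Krichevsky–Trofimov (KT) gambler to the parameter and another to each particle.

The analysis in SDN bounds the free energy of averaged iterates. It leaves open where the iterates go, and there is usually a choice. The parameter may be unidentifiable, and the particle equations may have many solutions. Even when $(\theta_*,\mu_*)$ is unique, many maps transport the initial law $\mu_0$ to $\mu_*$. The convergence theorem in SDN assumes that the algorithm tracks one of these maps, and offers the quadratic optimal transport map as an example. We ask: *which limit does Coin EM select?*

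**Our contributions.** We show that the answer is governed by the total distance
$$|\theta-\theta_0|+\frac1N\sum_{i=1}^N|z^i-z_0^i|. \tag{1}$$
First, every convergent run behaves asymptotically like a preconditioned gradient method with a penalty (1) of explicit weight (Theorem 1). Second, convex analytic games always converge, and their limit minimizes the total distance among all solutions (Theorem 2). Third, in the population limit, separate wealths select a Monge map, whereas a pooled wealth selects the Brenier map (Theorem 3).

Theorem 2 proves convergence, while Theorems 1 and 3 identify the limits of runs that converge. We also give an example in which SVGD EM recovers the posterior as $N\to\infty$, but no sequence of limits of Coin EM does.

## 2 THE LIMITS OF INTERACTING BETTING GAMES

**Notation.** We write $|\cdot|$ for a Euclidean or Hilbert norm, and $\hat p=p/|p|$, with $\hat 0=0$. For a block vector $v=(v^a)$, the hat acts on each block. We write $W_1,W_2$ for the Wasserstein distances, and $\ell_t=\log(et)$. Positive constants $C,\kappa$ do not depend on $t$ and may change between lines.

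### 2.1 The Betting Games

Given outcomes $c_1,c_2,\dots$, a KT gambler bets
$$v_t=\frac{S_{t-1}}{t}\,w_{t-1},\qquad S_t=\sum_{s\le t}c_s,\qquad w_t=1+\sum_{s\le t}\langle c_s,v_s\rangle .$$
A *game* consists of finitely many gamblers $a$, each betting in a Euclidean space with their own wealth $w^a_t$, and coupled through $c_t=\Phi(v_t)$. Coin EM (SDN, Alg. 2) is the game with $v^0=\theta-\theta_0$, $v^i=z^i-z^i_0$, and
$$\Phi^0=\frac1{LN}\sum_j\nabla_\theta\log\pi_\theta(z^j),\qquad
\Phi^i=\frac1{LN}\sum_j\big[k(z^j,z^i)\nabla_z\log\pi_\theta(z^j)+\nabla_{z^j}k(z^j,z^i)\big].$$
Here $L$ is the usual normalizing constant. Throughout, we make the standard assumption for KT betting.

**Assumption 1.** Every outcome received by a gambler has norm at most one.

### 2.2 Selection with Finitely Many Particles

Suppose that $v_t\to v_\infty$. We say that gambler $a$ has *moved* if $v^a_\infty\ne0$, and we set
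$$D^a=|v^a_\infty|\big(I+\hat v^a_\infty\hat v_\infty^{a\top}\big),\qquad D=\operatorname{diag}(D^a).$$

**Assumption 2.** Every gambler has moved, and $\Phi$ is $C^1$ near $v_\infty$, with Jacobian $J$ at $v_\infty$. Its nearby zeros form a $C^1$ manifold of dimension $\dim\ker J$. The restriction of $JD$ to $\operatorname{ran}J$ has no eigenvalue on the imaginary axis.

**Theorem 1.** *Suppose that $v_t\to v_\infty$ and that $\Phi$ is continuous at $v_\infty$.*

*(a) We have $\Phi(v_\infty)=0$, and every gambler who has moved satisfies*
$$\frac{S^a_t}{\sqrt t}\to\hat v^a_\infty,\qquad \frac{w^a_t}{\sqrt t}\to|v^a_\infty|,\qquad
v^a_{t+1}-v^a_t=\frac{D^a+o(1)}{\sqrt t}\Big(c^a_t-\frac{\hat v^a_\infty+o(1)}{2\sqrt t}\Big).$$

*(b) Under Assumption 2, $2\sqrt t\,c_t\to\hat v_\infty$ and $\hat v_\infty\in\operatorname{ran}J$. If $J$ is invertible, then*
$$v_t=v_\infty+\frac{J^{-1}\hat v_\infty}{2\sqrt t}+o(t^{-1/2}).$$

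The proof is in App. B.1. Since $\hat p$ is the gradient of $|p|$, part (a) identifies both a learning rate, $D/\sqrt t$, and a penalty, namely (1) with weight $L/(2\sqrt t)$.

If $\Phi$ is locally Lipschitz and anyone has moved, part (a) also gives $\sum_{s\le t}|v_s-v_\infty|\ge\kappa\sqrt t$ for large $t$. The error is therefore never $o(t^{-1/2})$. Under (b) with $J$ invertible, the extrapolation $2v_{4t}-v_t$ does have error $o(t^{-1/2})$. When the fixed points form a manifold of dimension $q$, the condition $\hat v_\infty\in\operatorname{ran}J$ imposes $q$ further equations on the limit.

### 2.3 Selection in Convex Games

Fix weights $\omega_a>0$, and define
$$\langle v,v'\rangle_\omega=\sum_a\omega_a\langle v^a,v'^a\rangle,\qquad \|v\|_1=\sum_a\omega_a|v^a|.$$
The weights $(1,\frac1N,\dots,\frac1N)$ give (1). Consider the game with $\Phi=-\nabla f/L$, where the gradient is taken in $\langle\cdot,\cdot\rangle_\omega$.

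**Theorem 2.** *Let $f$ be convex, with Lipschitz gradient and a nonempty set of minimizers $\mathcal M$. Then Assumption 1 holds for all sufficiently large $L$. Whenever it holds:*

*(a) $f(v_t)-\min f=O(\sqrt{\ell_t/t})$.*

*(b) If $v_t$ converges, its limit minimizes $\|\cdot\|_1$ over $\mathcal M$.*

*(c) If $f$ is real analytic, then $v_t$ converges.*

The proof is in App. B.2. The minimizer in (b) need not be unique.

**Remark 1.** Take $f(v)=\frac12|Av-b|^2$ for a consistent linear system. A single gambler converges to the solution of least Euclidean norm. With one gambler per coordinate and unit weights, the iterates converge to a solution of least $\ell_1$ norm. No explicit penalty or small initial wealth is needed.

### 2.4 Selection in the Population Limit

In *ideal Coin EM* (SDN, App. A.3) there is one gambler for each starting point $z$. This gambler bets $z_t(z)-z$ and receives
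$$c_t(z)=L^{-1}\nabla\log(\pi_{\theta_t}/\mu_t)(z_t(z)),\qquad \mu_t=(z_t)_\#\mu_0 .$$
The parameter receives $L^{-1}\int\nabla_\theta\log\pi_{\theta_t}\mathrm d\mu_t$. We take $\log\pi$ to be smooth in $(\theta,z)$, each $\mu_t$ to have a positive $C^1$ density, and $\mu_0,\mu_*$ to have finite second moments. Here $\|\cdot\|$ denotes the norm of $L^2(\mu_0)$.

**Assumption 3.** There are a bimeasurable bijection $T$ of $\mathbb R^{d_z}$ with $T_\#\mu_0=\mu_*$, and $\alpha,\beta\in(0,1)$ with $\alpha+\beta>\frac12$, such that
$$|\theta_t-\theta_*|+\|c_t\|=O(t^{-\alpha}),\qquad \frac1t\sum_{s\le t}\|z_s-T\|=O(t^{-\beta}).$$

For comparison, the rates in Theorem 1(b) correspond to $\alpha=\beta=\frac12$.

**Theorem 3.** *Suppose that Assumption 3 holds.*

*(a) There is a 1-Lipschitz function $\varphi$ such that, almost everywhere,*
$$T(z)-z=|T(z)-z|\,\nabla\varphi(T(z)).$$

*(b) Suppose that $T$ is a homeomorphism, and that no nontrivial segment $[z,T(z)]$ contains a fixed point of $T$. The latter holds whenever $T$ is monotone. Then $T$ solves Monge's problem:*
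$$\int|T(z)-z|\,\mathrm d\mu_0=W_1(\mu_0,\mu_*).$$

*(c) Suppose instead that the particles pool their wealth, playing as one gambler in $L^2(\mu_0)$. If $T$ is a monotone homeomorphism, then it is the Brenier map.*

Assumption 8 of SDN asks for a transport map $T$ with $\sum_{s\le t}\|R_s\circ z_s-T\|=\tilde O(\sqrt t)$, where $R_s$ is the Brenier map from $\mu_s$ to $\mu_*$. Theorem 3 restricts what this map can be.

**Corollary 1.** *Let $d_z\ge2$. There are arbitrarily small, smooth, compactly supported perturbations $\mu_0$ of $\mu_*$ with the following property. If ideal Coin EM satisfies $|\theta_t-\theta_*|+\|c_t\|+W_2(\mu_t,\mu_*)=O(t^{-\alpha})$ for some $\alpha>\frac14$, then Assumption 8 of SDN fails for the Brenier map.*

Both results are proved in App. B.3.

## 3 RELATED WORK

**Comparison with SDN and Sharrock and Nemeth (2023).** These papers bound the objective at averaged iterates, under an assumption on the transport maps. They do not determine the map or the behaviour of the last iterate.

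**Learning-rate free optimization.** We use the wealth bound of Orabona and Pál (2016). Orabona and Pál (2021) obtain last-iterate convergence for a different parameter-free method. Peng et al. (2026, App. I.2) write the scalar KT update as a gradient step with an anchor, and our Lemma 1(ii) is a vector form of that identity. In a fixed metric, anchoring selects the nearest solution in the Hilbert norm (Halpern, 1967). Here the metric adapts, and a different norm emerges. To our knowledge, the exact rate and the $\ell_1$ selection property of KT betting are new.

**Dynamics for $\ell_1$ minimization.** Gradient flow on diagonal linear networks selects an $\ell_1$ minimizer in the limit of vanishing initialization (Woodworth et al., 2020). Closer to our analysis are the Physarum-type dynamics for shortest paths, Monge's problem and basis pursuit (Bonifaci et al., 2012; Facca et al., 2018; Bonifaci, 2019). In logarithmic time, our Lemma 1(iii) has the form of the conductivity equation (17) in Bonifaci (2019), with a nonlinear flux law. We borrow the use of relative entropy as a Lyapunov function from this literature. The equation in Theorem 3(a) is the classical optimality condition for Monge's problem (Evans and Gangbo, 1999).

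## 4 EXAMPLES

### 4.1 Linear Gaussian models

Let $U(\theta,z)=-\log\pi_\theta(z)$ be a convex quadratic, bounded below, with $\Lambda=\nabla_z^2U\succ0$. The parameter need not be identifiable. Start ideal Coin EM at $\mu_0=\mathcal N(m_0,\Lambda^{-1})$.

If $\mu_t=\mathcal N(m_t,\Lambda^{-1})$, then every particle receives $-\nabla_zU(\theta_t,m_t)/L$, and the parameter receives $-\nabla_\theta U(\theta_t,m_t)/L$. By induction, the algorithm is exactly the two-gambler game for $U$. Up to a constant, $-\log p_\theta(x)=\min_zU(\theta,z)$, and $W_1$ between translates is the length of the translation. For large $L$, Theorem 2 therefore gives convergence to $(\theta_\infty,p_{\theta_\infty}(\cdot|x))$, where
$$\theta_\infty\in\operatorname*{arg\,min}_{\theta\in\operatorname{arg\,max}p_\theta(x)}\Big[\,|\theta-\theta_0|+W_1\big(\mu_0,p_\theta(\cdot|x)\big)\Big].$$
If $U$ is strictly convex and both gamblers move, then $J\prec0$, so Theorem 1(b) applies and verifies Assumption 3.

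### 4.2 Models with a rotational symmetry

Suppose that $\theta$ is a matrix entering the model only through $\theta\theta^\top$, as in a factor model for the covariance of $z$. For every skew-symmetric $\Omega$, we have $\langle\theta\Omega,\Phi^0\rangle\equiv0$. Differentiating at a zero of $\Phi$ shows that $(\theta_\infty\Omega,0)$ is orthogonal to $\operatorname{ran}J$.

Under Assumption 2, Theorem 1(b) then gives $\langle\theta_\infty\Omega,\theta_\infty-\theta_0\rangle=0$, so $\theta_0^\top\theta_\infty$ is symmetric. Thus, for any kernel and any $N$, the limit satisfies the first-order condition for Procrustes alignment with the initialization.

### 4.3 Toy hierarchical model

Consider the toy model of SDN (Sec. 4.1), whose posterior is $\mathcal N(m_\theta,I/2)$ with $m_\theta=(x+\theta\mathbf 1)/2$. Write $\bar z$ and $\Sigma$ for the mean and covariance of the particles. We use the moment-matching kernel $k(z,z')=1+\langle z-\bar z,z'-\bar z\rangle$, with $\bar z$ held fixed when differentiating (cf. Liu and Wang, 2018). Then
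$$L\Phi^0=\mathbf 1^\top(\bar z-\theta\mathbf 1),\qquad L\Phi^i=-2(\bar z-m_\theta)+(I-2\Sigma)(z^i-\bar z). \tag{2}$$

Let $z_0^1,z_0^2,\dots$ be i.i.d. $\mathcal N(0,I)$. SVGD EM multiplies the centred particles by $I+\gamma(I-2\Sigma)$ at each step. For $N>d_z$ and small $\gamma$, they converge to $m_{\theta_*}+(2\Sigma_0)^{-1/2}(z_0^i-\bar z_0)$, which recovers the posterior as $N\to\infty$. Coin EM has the same fixed points, but selects differently.

**Proposition 1.** *Let $d_z\ge2$ and $\theta_0\ne\theta_*$. The following holds almost surely. For all large $N$, if Coin EM converges, then each particle either returns to its starting point or ends in the zero set of one nonzero polynomial of degree at most two. No sequence of such limits converges weakly to $\mu_*$ as $N\to\infty$.*

The proof is in App. B.4.

## 5 DISCUSSION

**Summary.** The division of wealth between gamblers determines which solution a betting algorithm selects. Each gambler pays for the unsquared distance it travels. This leads to basis pursuit for coordinates, and to Monge's problem for particles.

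**Limitations and Future Work.** First, our results concern the KT updates that define Coin EM. They do not cover the adaptive variant used in the experiments of SDN (Alg. 6), which replaces $t$ by a sum of absolute gradients that may stay bounded. Second, we have verified Assumption 3 only in Sec. 4.1, where $T$ is a translation. In general, Theorem 3 constrains the possible limits, and the explicit unkernelized scheme may fail to reach any. Finally, we do not know whether Theorem 2(c) holds for every smooth convex function.

## A ADDITIONAL THEORETICAL RESULTS

Consider one gambler in a Hilbert space, with arbitrary outcomes of norm at most one. We use the wealth bound
$$w_t\ge\frac1{K\sqrt t}\exp\Big(\frac{|S_t|^2}{2t}\Big), \tag{3}$$
where $K$ is universal (Orabona and Pál, 2016, proof of Theorem 3, with Theorem 13 and Lemma 14). Define
$$y_t=\frac{S_{t-1}}{\sqrt t},\quad r_t=\frac{w_{t-1}}{\sqrt t},\quad u_t=|y_t|^2,\quad b_t=\frac{\langle c_t,y_t\rangle}{\sqrt t},\quad \sigma_t=r_te^{(1-u_t)/2}.$$
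Then $v_t=r_ty_t$, $w_t=(1+b_t)w_{t-1}$ and $|b_t|\le1-1/t$.

**Lemma 1.** *With universal constants:*

*(i) $u_t\le C(\ell_t+\log_+|v_t|)$.*

*(ii) $v_{t+1}-v_t=\Gamma_t(c_t-g_t)$ and $\langle g_t,\Gamma_tg_t\rangle\le r_tt^{-3/2}$, where*
$$\Gamma_t=\frac{\sqrt t\,r_t}{t+1}\big[(1+b_t)I+y_ty_t^\top\big]\succ0,\qquad g_t=\frac{y_t}{\sqrt t\,(1+b_t+u_t)}.$$

*(iii) $\log(\sigma_{t+1}/\sigma_t)=\frac{u_t-1}{2t}+\epsilon_t$, where*
$$|\epsilon_t|\le C\ell_t\,(1+u_t)\,(|c_t|^2+1/t)/t .$$
*The factor $\ell_t$ can be omitted if $b_t\ge-\frac12$.*

*Proof.* (i) By (3), $u_t\le2\log(Ktr_t)$ for $t\ge2$. If $u_t\ge1$, then $r_t\le|v_t|$.

(ii) We have $v_{t+1}=\frac t{t+1}(1+b_t)(v_t+r_tc_t/\sqrt t)$ and $b_tv_t=r_ty_ty_t^\top c_t/\sqrt t$. Hence $v_{t+1}-v_t=\Gamma_tc_t-v_t/(t+1)$. Since $\Gamma_tg_t=v_t/(t+1)$, both claims follow.

(iii) Using $(t+1)u_{t+1}=tu_t+2tb_t+|c_t|^2$, we obtain
$$\log\frac{\sigma_{t+1}}{\sigma_t}=\big[\log(1+b_t)-b_t\big]+\frac{b_t}{t+1}+\frac{u_t-|c_t|^2}{2(t+1)}-\frac12\log\Big(1+\frac1t\Big).$$
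The bracket has modulus at most $b_t^2$ if $b_t\ge-\frac12$, and at most $\log t\le4b_t^2\ell_t$ otherwise. Now use $b_t^2\le u_t|c_t|^2/t$ and $2|b_t|\le|c_t|^2+u_t/t$. ∎

For a comparator $p$, define the relative entropy
$$V_t(p)=\sigma_t-|p|-|p|\log(\sigma_t/|p|)\ge0,\qquad V_t(0)=\sigma_t .$$

**Lemma 2.** *For every $p$ and $t$,*
$$(\sigma_t-|p|)(u_t-1)\le2\langle y_t,v_t-p\rangle-2(|v_t|-|p|)-|p|\,|y_t-\hat p|^2-r_t(|y_t|-1)^2. \tag{4}$$
*If $u_t=O(\ell_t)$ and $\sum|\epsilon_t|<\infty$, then there is a summable sequence $\eta_t\ge0$ such that*
$$V_{t+1}(p)\le V_t(p)+\eta_t(1+V_t(p))+\frac{(\sigma_t-|p|)(u_t-1)}{2t}. \tag{5}$$

*Proof.* Expanding the squares, the right side of (4) equals $(r_t-|p|)(u_t-1)$. The definition of $\sigma_t$ gives $(r_t-\sigma_t)(u_t-1)\ge0$, which proves (4).

For (5), the increments $\delta_t=\log(\sigma_{t+1}/\sigma_t)$ are square summable, and
$$V_{t+1}(p)-V_t(p)=(\sigma_t-|p|)\delta_t+O(\sigma_t\delta_t^2).$$
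Apply Lemma 1(iii) and the bound $\sigma_t+|p|\le C_p(1+V_t(p))$. ∎

We combine Lemma 2 with the deterministic case of Robbins and Siegmund (1971):

**(RS)** If nonnegative sequences satisfy $V_{t+1}\le V_t+\eta_t(1+V_t)-d_t$ and $\sum\eta_t<\infty$, then $V_t$ converges and $\sum d_t<\infty$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Proof of Theorem 1

**Part (a).** Fix a gambler and omit its index. Its outcomes converge to some $c_\infty$, so $u_t/t\to|c_\infty|^2$. Lemma 1(i) gives $u_t=O(\ell_t)$, and hence $c_\infty=0$. Thus $b_t\to0$ and
$$\log\frac{\sigma_{t+1}}{\sigma_t}=\frac{u_t-1+o(1+u_t)}{2t}. \tag{6}$$

We note for later use that $r_t$ is bounded, whether or not the gambler has moved. For large $t$, $\sigma_t$ decreases if $u_t<\frac14$, while $\sigma_t\le2\sqrt e\,|v_t|$ otherwise. The increments (6) tend to zero, so $\sigma_t$ is bounded. Finally, $r_t\le\max(\sigma_t,|v_t|)$.

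Now suppose $v_\infty\ne0$. Put $q_t=\log(\sigma_t/|v_\infty|)$ and $h(u)=\frac12(u-1+\log u)$. The function $h$ is increasing and vanishes at $1$. Since $|v_t|=\sigma_te^{h(u_t)}$, we have $h(u_t)=-q_t+o(1)$.

Fix $\delta>0$. There is $\delta'>0$ such that, for large $t$, $q_t\ge\delta$ implies $u_t\le1-\delta'$, and $q_t\le-\delta$ implies $u_t\ge1+\delta'$. In either case, (6) moves $q_t$ towards zero by at least $\delta'/(4t)$. Also $u_t\le2|q_t|+2$, so for large $t$ each step has size at most $C(1+|q_t|)/t\le\max(|q_t|,\delta)$. As $\sum1/t=\infty$, the sequence $q_t$ enters $[-\delta,\delta]$ and then remains in $[-2\delta,2\delta]$.

Therefore $q_t\to0$ and $u_t\to1$, so $y_t\to\hat v_\infty$ and $r_t\to|v_\infty|$. The formula for the increments follows from Lemma 1(ii).

**Part (b).** Let $p_t$ be a nearest zero of $\Phi$ to $v_t$. Then $c_t=(J+o(1))(v_t-p_t)$. The vector $v_t-p_t$ is normal to the manifold of zeros, whose tangent spaces tend to $\ker J$. Hence $|J(v_t-p_t)|\ge\kappa|v_t-p_t|$ for large $t$. It follows that $c_t=\Pi c_t+o(|c_t|)$, where $\Pi$ is the orthogonal projection onto $\operatorname{ran}J$.

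Let $A$ be the restriction of $JD$ to $\operatorname{ran}J$. Set $n_*=A^{-1}JD\hat v_\infty$ and $\xi_t=2\sqrt t\,\Pi c_t-n_*$. From part (a) and $c_{t+1}-c_t=(J+o(1))(v_{t+1}-v_t)$, we obtain
$$\xi_{t+1}=\xi_t+t^{-1/2}\big[A\xi_t+o(1+|\xi_t|)\big].$$

Since $A$ has no eigenvalue on the imaginary axis, there is a symmetric $Q$ with $A^\top Q+QA\succ0$ (Ostrowski and Schneider, 1962). For any such $Q$, the quantity $E_t=\langle\xi_t,Q\xi_t\rangle$ satisfies
$$E_{t+1}\ge E_t+t^{-1/2}\big(\kappa|E_t|-o(1)\big).$$
This forces $\liminf E_t\ge0$. If $\limsup E_t>0$, it forces growth at least as fast as $e^{\kappa'\sqrt t}$ for some $\kappa'>0$, contradicting $|\xi_t|=O(\sqrt t)$. Hence $E_t\to0$.

The same argument applies to $Q+\varepsilon I$ for small $\varepsilon>0$. Subtracting gives $\xi_t\to0$. Thus $2\sqrt t\,c_t\to n_*$, and summation gives $S_t/\sqrt t\to n_*$. By part (a), $\hat v_\infty=n_*\in\operatorname{ran}J$. The last claim follows from $c_t=(J+o(1))(v_t-v_\infty)$. ∎

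### B.2 Proof of Theorem 2

Put $F=(f-\min f)/L$, and let $M$ be the Lipschitz constant of $\nabla F$. We first work under Assumption 1.

**Step 1: a priori bounds.** For $p\in\mathcal M$, convexity gives
$$0\le\sum_{s\le t}F(v_s)\le\langle S_t,p\rangle_\omega-\sum_a\omega_a(w^a_t-1). \tag{7}$$
Since $|S^a_t|\le t$, we get $w^a_t\le Ct$. Then (3) gives $|S^a_t|^2\le Ct\ell_t$. Substituting this back into (7) yields
$$u^a_t\le C\ell_t,\qquad r^a_t\le C\sqrt{\ell_t},\qquad \sum_{s\le t}F(v_s)\le C\sqrt{t\ell_t}. \tag{8}$$

**Step 2: descent.** The block diagonal operator $\Gamma_t$ is self-adjoint for $\langle\cdot,\cdot\rangle_\omega$, and tends to zero by (8). Once $M\|\Gamma_t\|_{\rm op}\le1$, smoothness and Lemma 1(ii) give
$$\begin{aligned}F(v_{t+1})-F(v_t)&\le-\langle c_t,\Gamma_t(c_t-g_t)\rangle_\omega+\tfrac12\langle c_t-g_t,\Gamma_t(c_t-g_t)\rangle_\omega\\&\le-\tfrac12\langle c_t,\Gamma_tc_t\rangle_\omega+\tfrac12t^{-3/2}\sum_a\omega_ar^a_t .\end{aligned} \tag{9}$$
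Hence $F(v_t)\le F(v_s)+C\sqrt{\ell_t/t}$ for large $t$ and $t/2\le s\le t$. Averaging over $s$ and using (8) proves (a).

This also verifies Assumption 1 for large $L$, by induction on $t$. Suppose that $L\ge1$ and that the outcomes before time $t$ have norm at most one. The constants in (8), and a time from which (9) holds, can be chosen independently of $L$. Before that time, (8) bounds the iterates. After it, (9) bounds the total increase of $F$. Thus $F(v_t)\le C$ uniformly in $t$ and $L$. Since $M=O(1/L)$,
$$\langle c_t,c_t\rangle_\omega\le2MF(v_t)\le C/L,$$
which closes the induction.

**Step 3: limits have least distance.** By (a), $|c^a_t|^2=O(\sqrt{\ell_t/t})$. Together with (8), this makes each $\epsilon^a_t$ absolutely summable. Summing Lemma 1(iii) gives
$$\sum_{s\le t}\frac{u^a_s-1}{s}\le2\log\sigma^a_{t+1}+C\le\log\ell_t+C.$$
So the averages of $|y^a_s|$ with weights $1/s$ have limit superior at most one. Meanwhile, (7) gives $\sum_a\omega_ar^a_s\le\sum_a\omega_a|y^a_s||p^a|+o(1)$. If $v_t\to v_\infty$, averaging and Theorem 1(a) give $\|v_\infty\|_1\le\|p\|_1$. This proves (b).

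**Step 4: convergence of $\sigma_t$.** Let $f$ be analytic. If it is constant on a segment, it is constant on the whole line, so $\mathcal M$ is affine. By convexity, $f$ is invariant under translations parallel to $\mathcal M$. All outcomes, and hence all $y_t$, are therefore orthogonal to the direction space of $\mathcal M$.

On the orthogonal complement, $f$ has a unique minimizer and compact sublevel sets. The inequality of Łojasiewicz (1959) gives $\operatorname{dist}(v,\mathcal M)\le CF(v)^\gamma$ on $\{F\le1\}$, for some $\gamma>0$. Put $\rho=\min_{\mathcal M}\|\cdot\|_1$. By (a) and (8), for some $\delta>0$ and all $p\in\mathcal M$,
$$|\langle y_t,v_t-p\rangle_\omega|=O(t^{-\delta}),\qquad \|v_t\|_1\ge\rho-O(t^{-\delta}). \tag{10}$$

Let $\mathcal M_*=\{p\in\mathcal M:\|p\|_1=\rho\}$ and $\mathcal V_t(p)=\sum_a\omega_aV^a_t(p^a)$. For $p\in\mathcal M_*$, Lemma 2 and (10) show that (RS) applies to $\mathcal V_t(p)$, with
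$$t\,d_t=(\|v_t\|_1-\rho)_++\tfrac12\sum_a\omega_ar^a_t(|y^a_t|-1)^2 .$$
Thus $\mathcal V_t(p)$ converges for every $p\in\mathcal M_*$, and $t\,d_t\to0$ along a subsequence.

Pass to a further subsequence on which $v_t$ tends to some $p\in\mathcal M_*$ and each $|y^a_t|$ has a limit in $[0,\infty]$. If this limit is $1$, then $\sigma^a_t\to|p^a|$. Otherwise $r^a_t(1+|y^a_t|)\to0$, so $p^a=0$ and $\sigma^a_t\to0$. For this $p$, we therefore have $\mathcal V_t(p)\to0$ along the subsequence, and hence along the full sequence. So $\sigma^a_t\to|p^a|$ for every $a$.

**Step 5: convergence of $v_t$.** Put $G_t=\sum_a\omega_a|p^a||y^a_t-\hat p^a|^2$, and sum (4) with weights $\omega_a$. On the left, a term with $p^a=0$ is at least $-\omega_a\sigma^a_t=-o(1)$. Every other term is $o(1+G_t)$. By (10),
$$2(\|v_t\|_1-\rho)+G_t\le o(1+G_t).$$
Using (10) again, $G_t\to0$ and $\|v_t\|_1\to\rho$. The first limit gives $v^a_t=\sigma^a_te^{(u^a_t-1)/2}y^a_t\to p^a$ whenever $p^a\ne0$. The second then forces the remaining blocks to zero. ∎

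### B.3 Proofs of Theorem 3 and Corollary 1

Write $v_t=z_t-\mathrm{id}$ and $v_\infty=T-\mathrm{id}$. Summing Assumption 3 over dyadic blocks gives, for some $\delta>0$,
$$\sum_tt^{\delta-1}\big(\|c_t\|+\|v_t-v_\infty\|\big)<\infty,\qquad \sum_{s\le t}s^{-\alpha}\|z_s-T\|=o(\sqrt t). \tag{11}$$
Let $H_t=\sum_{s\le t}1/s$ and $Y_t=H_t^{-1}\sum_{s\le t}y_s/s$. By Jensen's inequality and Lemma 1(iii),
$$|Y_t|^2\le1+\frac2{H_t}\Big[\log\frac{\sigma_{t+1}}{\sigma_1}+\sum_{s\le t}|\epsilon_s|\Big]. \tag{12}$$

**Step 1: individual gamblers.** By Tonelli's theorem, $\sum_tt^{\delta-1}(|c_t|+|v_t-v_\infty|)$ is finite at almost every $z$. At such a point $|v_t|=O(t)$, so $u_t=O(\ell_t)$ and $\sum|\epsilon_t|<\infty$. Moreover, $\sum_t(1+|y_t|)|v_t-v_\infty|/t<\infty$.

Lemma 2 with $p=v_\infty(z)$, together with (RS), shows that $\sigma_t$ is bounded and
$$\sum_t|v_\infty|\,|y_t-\hat v_\infty|^2/t<\infty.$$
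Thus $Y_t\to\hat v_\infty$ almost everywhere on $\{v_\infty\ne0\}$. By (12), $\limsup|Y_t|\le1$ almost everywhere.

**Step 2: uniform integrability.** We have $\sigma_{t+1}/\sigma_1\le w_t\le1+\sum_{s\le t}|v_s|$. By Jensen's inequality, the logarithm in (12) has integral at most $\log(1+Ct)$. Lemma 1 and Cauchy–Schwarz give
$$\int|\epsilon_s|\,\mathrm d\mu_0\le C\ell_s^2s^{-1}(1+\|v_s\|)(\|c_s\|+1/s),$$
which is summable by Assumption 3 and (11).

Hence $Y_t$ is bounded in $L^2(\mu_0)$. Let $Y$ be a weak subsequential limit. By Step 1 and uniform integrability, $|Y|\le1$ almost everywhere, and $Y=\hat v_\infty$ on $\{v_\infty\ne0\}$.

**Step 3: the directions form a gradient.** Let $\psi$ be a smooth, compactly supported, divergence-free vector field, and put $\xi=\psi/\mu_*$. Then
$$\int\langle\nabla\log(\mu_*/\mu_t),\xi\rangle\,\mathrm d\mu_t=-\int\langle\nabla(\mu_t/\mu_*),\psi\rangle\,\mathrm dz=0 .$$
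The function $h_t=\langle\nabla\log(\pi_{\theta_t}/\pi_{\theta_*}),\xi\rangle$ has zero mean under $\mu_*$, and Lipschitz constant $O(|\theta_t-\theta_*|)$. Therefore
$$L\int\langle c_t,\xi\circ z_t\rangle\,\mathrm d\mu_0=\int(h_t\circ z_t-h_t\circ T)\,\mathrm d\mu_0=O\big(t^{-\alpha}\|z_t-T\|\big).$$
Since $\xi$ is Lipschitz, replacing $\xi\circ z_t$ by $\xi\circ T$ introduces an error of the same order. Summing and using (11), we get $\int\langle y_t,\xi\circ T\rangle\,\mathrm d\mu_0\to0$. Hence
$$\int\langle Y\circ T^{-1},\psi\rangle\,\mathrm dz=\int\langle Y,\xi\circ T\rangle\,\mathrm d\mu_0=0 .$$
A locally integrable field on $\mathbb R^{d_z}$ that annihilates all such $\psi$ is a distributional gradient. Thus $Y\circ T^{-1}=\nabla\varphi$, and $\varphi$ is 1-Lipschitz. This proves (a).

**Step 4: optimality.** Let $O$ be the complement of the fixed points of $T$. It is open and invariant under $T$. On $O$, $\nabla\varphi(\zeta)$ agrees almost everywhere with the continuous unit field in the direction $\zeta-T^{-1}\zeta$. So $\varphi$ is $C^1$ on $O$.

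Fix $z\in O$. By Peano's theorem, there is a maximal solution of $\gamma'=-\nabla\varphi(\gamma)$ in $O$ with $\gamma(0)=T(z)$. It has unit speed, and $\varphi(\gamma(0))-\varphi(\gamma(s))=s$. Since $\varphi$ is 1-Lipschitz, $\gamma$ is a straight line, and it starts in the direction of $z$. The segment $[z,T(z)]$ lies in $O$, so $\gamma$ reaches $z$. Hence
$$\varphi(T(z))-\varphi(z)=|T(z)-z|,$$
which also holds trivially outside $O$. Integrating,
$$\int|T(z)-z|\,\mathrm d\mu_0=\int\varphi\,\mathrm d(\mu_*-\mu_0)\le W_1(\mu_0,\mu_*).$$
The reverse inequality holds for every transport map. Finally, a fixed point $o$ in the interior of $[z,T(z)]$ would give $\langle T(z)-T(o),z-o\rangle<0$, which is impossible for monotone $T$. This proves (b).

**Step 5: pooled wealth.** The case $T=\mathrm{id}$ is trivial. Otherwise, Step 1 applied to the single gambler in $L^2(\mu_0)$ gives $Y_t\to v_\infty/\|v_\infty\|$. Step 3 then shows that $\mathrm{id}-T^{-1}$ is a gradient. Thus $T^{-1}$ is a continuous monotone gradient field, and hence the gradient of a convex function. By Brenier's theorem, $T$ is the quadratic optimal map. ∎

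*Proof of Corollary 1.* Choose $h\in C_c^\infty$ equal to $(\zeta_1^2+2\zeta_2^2)/2$ near the origin. For small $\varepsilon>0$, $G=\mathrm{id}-\varepsilon\nabla h$ is a diffeomorphism and the gradient of a convex function. Put $\mu_0=G_\#\mu_*$, so that the Brenier map is $T=G^{-1}$.

Suppose that both the stated rate and Assumption 8 hold for $T$. Since
$$\|z_s-T\|\le W_2(\mu_s,\mu_*)+\|R_s\circ z_s-T\|,$$
Assumption 3 holds with both exponents above $\frac14$. By Theorem 3(a), the field $(\zeta_1,2\zeta_2,0,\dots,0)/R$, where $R^2=\zeta_1^2+4\zeta_2^2$, is a gradient near the origin. But its cross derivatives are $-4\zeta_1\zeta_2/R^3$ and $-2\zeta_1\zeta_2/R^3$, which differ. ∎

### B.4 Proof of Proposition 1

Almost surely, $\Sigma_0\succ I/2$ for all large $N$. If the limits of the moved particles lie in a hyperplane, the first claim holds. Suppose, then, that they affinely span $\mathbb R^{d_z}$.

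With weights $(1,\frac1N,\dots,\frac1N)$, the game (2) is the gradient game of
$$f=\tfrac12|\bar z-\theta\mathbf 1|^2+\tfrac12|x-\bar z|^2+\tfrac18\|I-2\Sigma\|_{\rm F}^2 .$$
Write $c^i_t=\beta_t+B_tz^i_t$, as in (2). The first two terms of $f$ form a strongly convex quadratic in $(\theta,\bar z)$. Also, an affine map is determined by its values on an affinely spanning set. Hence, for large $t$,
$$f(v_t)-\min f\ \asymp\ |c^0_t|^2+|\beta_t|^2+\|B_t\|_{\rm F}^2\ \asymp\ |c^0_t|^2+\sum_{i\text{ moved}}|c^i_t|^2 .$$
In particular $\theta_\infty=\theta_*$, so the parameter has moved too.

By App. B.1, every $r^a_t$ is bounded, $\Gamma_t\to0$, and $\Gamma^a_t\succeq\kappa t^{-1/2}I$ for moved gamblers and large $t$. Inequality (9) uses only smoothness near the iterates, so it gives
$$f(v_{t+1})-\min f\le(1-\kappa t^{-1/2})\big(f(v_t)-\min f\big)+Ct^{-3/2}.$$
By induction, $f(v_t)-\min f=O(1/t)$, and so $(\beta_t,B_t)=O(t^{-1/2})$.

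Along a subsequence, $t^{-1/2}\sum_{s\le t}(\beta_s,B_s)$ converges to some $(\beta,B)$, and then $S^i_t/\sqrt t\to\beta+Bz^i_\infty$. By Theorem 1(a), every moved particle satisfies $\hat v^i_\infty=\beta+Bz^i_\infty$. Its limit is therefore a zero of
$$P_N(z)=|\beta+Bz|^2-1 .$$
If $P_N\equiv0$, then $B=0$ and all displacements are parallel to $\beta$. The variance in a direction orthogonal to $\beta$ then retains its initial value, which exceeds $\frac12$. This contradicts $\Sigma_\infty=I/2$, and proves the first claim.

Finally, suppose that the limiting empirical measures $\nu_N$ converge weakly to $\mu_*$ along a subsequence. Normalize the polynomials and pass to a limit $P\not\equiv0$. Let $\phi\ge0$ be continuous, with compact support in $\{P\ne0\}$. For large $N$, only particles at their starting points contribute to $\int\phi\,\mathrm d\nu_N$. Hence $\int\phi\,\mathrm d\mu_*\le\int\phi\,\mathrm d\mu_0$. Since $\{P=0\}$ has Lebesgue measure zero, $\mu_*\le\mu_0$, and so $\mu_*=\mu_0$. This is false, as their covariances are $I/2$ and $I$. ∎
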